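\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\btheta}{\bar{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\title{Statistical inference using SGD with a large constant step size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the procedure of Li, Liu, Kyrillidis and Caramanis, which estimates the sandwich covariance of an $M$-estimator from averages of $t$ consecutive SGD iterates with step size $\eta$. For smooth convex losses, we prove that the scaled covariance of such an average has error $O(\eta L+1/(t\eta\mu))$ in the Hessian metric, for every $t$. Here $L$ bounds curvature and gradient noise, and $\mu$ is the smallest curvature at the optimum. The constant depends only on a kurtosis-type parameter, with no further dependence on the dimension or on $L/\mu$. The step size may be of order $1/L$ up to logarithms, and both error terms are necessary. The result covers unmodified SGD for logistic regression. Under the original hypotheses of Li et al., we also improve their bound and prove a matching lower bound.
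\end{abstract}

\section{Introduction}

An $M$-estimate is the minimizer of an empirical risk. To attach confidence intervals to it, one needs its covariance, which is classically found by inverting a Hessian or by the Bootstrap. Both are expensive in large problems.

Li, Liu, Kyrillidis and Caramanis \cite{LLKC} proposed to read this covariance from the fluctuations of stochastic gradient descent (SGD). Let $\btheta_t$ be the average of $t$ iterates, $\htheta$ the empirical minimizer, and $\Sigma$ the sandwich matrix. Their main theorem states that
\begin{equation}\label{eq:old}
\big\|t\,\E[(\btheta_t-\htheta)(\btheta_t-\htheta)^\top]-\Sigma\big\|_2\lesssim\sqrt\eta+\sqrt{\tfrac1{t\eta}+t\eta^2},
\end{equation}
with data dependent constants. This forces $\eta$ to shrink as $t$ grows. From their experiments, they conjectured that a large constant step size suffices, that the term $t\eta^2$ is an artifact, and that their form of strong convexity can be weakened.

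The meaning of ``large'' matters here. For least squares, averaged SGD is understood at step sizes that do not depend on the condition number \cite{BM13,DB15}. For other losses, the covariance and mean square expansions known to us have remainders that involve powers of the condition number or unspecified constants. They therefore do not show that the procedure is accurate on an ill-conditioned problem at such step sizes.

\paragraph{Outline and main contributions:}
Section \ref{sec:inference} recalls the inference problem, and Section \ref{sec:sgd} states our results.
\begin{itemize}
\item Theorem \ref{thm:main} bounds the covariance error by $C(\eta L+1/(t\eta\mu))$ for all $t$. The condition number $\kappa=L/\mu$ restricts the step size only through $\eta L\le c/\log^4(e\kappa)$. The theorem assumes more smoothness than \cite{LLKC}, but no strong convexity. Proposition \ref{prop:sharp} shows that the bound is optimal up to a constant, and Corollary \ref{cor:logistic} applies it to logistic regression.
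\item Theorem \ref{thm:onepoint} keeps exactly the hypotheses of \eqref{eq:old}. It shows that the worst-case error has order $1/(t\eta)+\eta\sqrt t+t\eta^2$. In particular, the conjectures need additional assumptions.
\end{itemize}
Section \ref{sec:related} discusses earlier work. All proofs are in the appendix.

\section{Statistical inference for $M$-estimators}\label{sec:inference}

Given losses $f_1,\dots,f_n$ on $\mathbb R^p$, one for each observation, let $\htheta$ minimize $f=\frac1n\sum_if_i$. Under standard conditions \cite{vdV}, the sampling law of $\htheta$ is approximately normal, with covariance estimated by $\frac1nH^{-1}\widehat GH^{-1}$, where
\[
H=\nabla^2f(\htheta),\qquad \widehat G=\frac1n\sum_{i=1}^n\nabla f_i(\htheta)\nabla f_i(\htheta)^\top .
\]
The task is to recover this matrix from stochastic gradients. The data are held fixed, and expectations refer to the randomness of the algorithm.

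We assume $H\succ0$ and set $\mu=\lambda_{\min}(H)$. We write $|v|$ for the Euclidean norm, $\|v\|_H=(v^\top Hv)^{1/2}$, and $\|\cdot\|_2$ for the spectral norm. The symbol $\partial_v$ denotes the derivative in $\theta$ along $v$.

\section{Statistical inference using constant step size SGD}\label{sec:sgd}

Let $\xi$ be a random mini batch, taking finitely many values, with loss $f_\xi$ and $\E f_\xi=f$. Put $g_\xi=\nabla f_\xi$. From a deterministic point $\theta_{-b}$, and with independent copies $\xi_k$ of $\xi$, SGD computes
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\eta\,g_{\xi_k}(\theta_k),\qquad \btheta_t=\frac1t\sum_{k=1}^t\theta_k .
\end{equation}
Define $G=\E[g_\xi(\htheta)g_\xi(\htheta)^\top]$ and $\Sigma=H^{-1}GH^{-1}$. For batches of $S$ indices drawn with replacement, $G=\widehat G/S$.

The procedure of \cite{LLKC} drops the burn-in iterates and splits the rest of the run into segments. It averages $t$ iterates in each segment, and uses the rescaled spread of these averages about their common mean. The width of its intervals is thus governed by $t\Cov(\btheta_t)$. The matrix in \eqref{eq:old} also contains the squared bias of $\btheta_t$. We bound both parts.

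\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:main}
Let $L>0$ and $K\ge1$. Assume:
\begin{itemize}
\item[$(C_1)$] Every $f_\xi$ is convex and $C^4$, with $\nabla^2f_\xi\preceq LI$ on $\mathbb R^p$.
\end{itemize}
Assume also that, whenever $\|\theta-\htheta\|_H\le1/K$ and $\|u\|_H=\|v\|_H=1$:
\begin{itemize}
\item[$(C_2)$] $|g_\xi(\theta)|\le\sqrt L$ for every $\xi$, and $\E|\partial_v^2g_\xi(\theta)|\le K\sqrt L$;
\item[$(C_3)$] $|\partial_v^3f(\theta)|$, $|\partial_v^4f(\theta)|$ and $\E(u^\top\nabla^2f_\xi(\theta)v)^2$ are at most $K$;
\item[$(C_4)$] $\Gamma_u(\theta):=\E(u^\top g_\xi(\theta))^2$ satisfies $|\partial_v^j\Gamma_u(\theta)|\le K$ for $j=0,1,2$.
\end{itemize}
There are $c_0,C_0,C>0$, depending only on $K$, with the following property. Let $\kappa=L/\mu$, and suppose that
\begin{equation}\label{eq:tuning}
\eta L\le\frac{c_0}{\log^4(e\kappa)},\qquad b\ge\frac{C_0}{\eta\mu}\Big(\log\frac1{\eta\mu}+\sqrt\mu\,|\theta_{-b}-\htheta|\Big).
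\end{equation}
Then, for every $t\ge1$,
\begin{align}
\big\|H^{1/2}\big(t\Cov(\btheta_t)-\Sigma\big)H^{1/2}\big\|_2&\le C\Big(\eta L+\frac1{t\eta\mu}\Big),\label{eq:cov}\\
\|\E\btheta_t-\htheta\|_H&\le C\eta L.\label{eq:bias}
\end{align}
Moreover, for every $a$ with $a^\top H^{-1}a=1$,
\begin{equation}\label{eq:lin}
\E\Big(\sqrt t\,a^\top(\btheta_t-\E\btheta_t)+\frac1{\sqrt t}\sum_{k=1}^ta^\top H^{-1}g_{\xi_k}(\htheta)\Big)^2\le C\Big(\eta L+\frac1{t\eta\mu}\Big).
\end{equation}
\end{theorem}

\begin{proposition}\label{prop:sharp}
Let $L\ge16\mu>0$. There is a two-dimensional problem satisfying $(C_1)$--$(C_4)$, with an absolute constant $K$, on which the following holds. If $\eta L\le1$ and $t\eta\mu\ge1$, the limit as $b\to\infty$ of the left side of \eqref{eq:cov} is at least $\max\{\eta L/128,\,1/(3t\eta\mu)\}$.
\end{proposition}

\emph{Discussion}. Since $\xi$ takes finitely many values, any problem satisfying $(C_1)$ satisfies $(C_2)$--$(C_4)$ once $L$ and $K$ are large enough. The conditions are normalized to unit noise level. If $G$ is comparable to $\sigma^2H$, apply the theorem to $\sigma^{-2}f_\xi(\sigma\theta)$, which has the same $H$ and the same step size.

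Suppose that $G\succeq H/K$, as is typical for a well-specified likelihood with a bounded batch size. For $0<\delta<1$, the bound \eqref{eq:cov} then gives
\[
(1-\delta)\Sigma\preceq t\Cov(\btheta_t)\preceq(1+\delta)\Sigma
\quad\text{when}\quad
\eta=\frac{c}{L}\min\{\delta,\log^{-4}(e\kappa)\},\quad t\ge\frac{C}{\delta\eta\mu},
\]
with $c,C$ depending only on $K$. One constant step size therefore works in every direction and for all sufficiently long segments. This confirms the conjecture of \cite{LLKC} up to an error $O(\eta L)$, which Proposition \ref{prop:sharp} shows to be unavoidable. The bound \eqref{eq:lin} compares the centered average with a sum of independent terms, so it also yields approximate normality.

For the uncentered matrix in \eqref{eq:old}, the bound \eqref{eq:bias} adds $Ct\eta^2L^2$ to \eqref{eq:cov}. A bias of order $\eta$ does occur in general \cite{DDB}. When it matters, the intervals should be centered at a separately computed $\htheta$.

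Our second theorem uses the hypotheses of \cite{LLKC}, with their constants merged. Here $g_\xi(\theta)$ is replaced by any random vector $g_s(\theta)$ whose conditional law depends only on the current point, and $G=\E[g_s(\htheta)g_s(\htheta)^\top]$.

\begin{theorem}\label{thm:onepoint}
Let $f$ be convex and differentiable, with Hessian $H$ at $\htheta$. Assume that, for some $\alpha,A>0$ and all $\theta=\htheta+\Delta$:
\begin{itemize}
\item[$(F)$] $\Delta^\top\nabla f(\theta)\ge\alpha|\Delta|^2$, \ $|\nabla f(\theta)|\le A|\Delta|$, \ $|\nabla f(\theta)-H\Delta|\le A|\Delta|^2$, and $\alpha I\preceq H\preceq AI$;
\item[$(G)$] $\E g_s(\theta)=\nabla f(\theta)$, \ $\E|g_s(\theta)|^j\le A(1+|\Delta|^j)$ for $j=2,4$, and
$\|\E[g_s(\theta)g_s(\theta)^\top]-G\|_2\le A(|\Delta|+|\Delta|^4)$.
\end{itemize}
Let $|\theta_1-\htheta|^2\le A\eta$. For all sufficiently small $\eta$ and all $t\ge1/\eta$,
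\begin{equation}\label{eq:onepoint}
\big\|t\,\E[(\btheta_t-\htheta)(\btheta_t-\htheta)^\top]-\Sigma\big\|_2\le C(\alpha,A)\Big(\frac1{t\eta}+\eta\sqrt t+t\eta^2\Big).
\end{equation}
Conversely, for each such $(\eta,t)$, there is a problem with $p=2$ and absolute constants $\alpha,A$ on which the reverse inequality holds with an absolute constant. Both statements remain true with $t\Cov(\btheta_t)$ in place of the uncentered matrix.
\end{theorem}

With the best step size, \eqref{eq:old} gives $t^{-1/6}$, whereas \eqref{eq:onepoint} gives the optimal $t^{-1/4}$. The lower bound also shows that \eqref{eq:old} must be read with the restriction $t\eta^2\lesssim1$.

\subsection{Intuitive interpretation in the Hessian metric}

This subsection is heuristic and is not used in the proofs. In the Ornstein--Uhlenbeck approximation of SGD, $\E\|\theta_k-\htheta\|_H^2=\frac\eta2\operatorname{tr}G\le\eta L$. Along the trajectory, the Hessian of $f$ should therefore differ from $H$ by a relative amount of order $\sqrt{\eta L}$.

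A Euclidean analysis multiplies the size of this perturbation by the mixing time $1/(\eta\mu)$, and loses a factor $\kappa$. But the perturbation is large only in directions that mix quickly. It propagates through the matrices $\eta H(I-\eta H)^j$, whose norms are $O(1/j)$, and summing these costs only a logarithm. An energy estimate then removes the logarithm from the error. Finally, the leading part of the perturbation is linear in $\theta_k-\htheta$, so its mean is $O(\eta L)$.

\subsection{Logistic regression}

Let $f_i(\theta)=\log(1+\exp(-y_iX_i^\top\theta))$ with $y_i=\pm1$. This risk is not strongly convex, so \cite{LLKC} analyzes a modified algorithm that minimizes a squared risk. Theorem \ref{thm:main} applies to ordinary SGD.

\begin{corollary}\label{cor:logistic}
Suppose that $\htheta$ exists, that $H\succ0$, and that each batch has $S\ge1$ indices drawn uniformly with replacement. Then Theorem \ref{thm:main} holds with
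\[
L=\max_i|X_i|^2,\qquad K=\sup_{\|v\|_H=1}\frac1n\sum_{i=1}^n(X_i^\top v)^4 .
\]
\end{corollary}

This $K$ is unchanged by invertible linear transformations of the features, which can make $\kappa$ arbitrarily large. Kurtosis conditions of this type were used in \cite{BM13}. The value of $K$ can be large if some observations have high leverage, for instance when $n$ is not much larger than $p$.

\section{Related work}\label{sec:related}

\emph{Linear problems:}
Bach and Moulines \cite{BM13} and D\'efossez and Bach \cite{DB15} analyze least squares at step sizes independent of the conditioning. For logistic regression, \cite{BM13} changes the algorithm to use local quadratic approximations. Lauand, Kontoyiannis and Meyn \cite{LKM} prove that the long-run covariance of a linear recursion is $\Sigma+\eta Z+O(\eta^2)$. Thus first order dependence on $\eta$ is known in the linear case. Theorem \ref{thm:main} obtains it for nonlinear SGD, at every horizon, and uniformly in the dimension and the conditioning.

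\emph{Connection with Markov chain methods:}
Dieuleveut, Durmus and Bach \cite{DDB} expand the bias and second moment of averaged SGD for smooth strongly convex risks. Central limit theorems about the stationary mean appear in \cite{YBVE,LLRW}. The closest finite sample results are those of Sheshukova et al.\ \cite{SBD} and Keslin and Wu \cite{KW}, which both assume strong convexity. The first gives mean square bounds whose remainders involve negative powers of the strong convexity constant. The second gives Gaussian approximations for step sizes of order at most $\mu/L^2$. Both also treat Richardson--Romberg extrapolation, which we do not.

\emph{Connection with decreasing step sizes:}
The proof of \eqref{eq:onepoint} uses the decomposition of Polyak and Juditsky \cite{PJ}. Its rate is a fixed step, matrix counterpart of the $t^{-5/4}$ mean square remainder of Gadat and Panloup \cite{GP}. The main new point in Theorem \ref{thm:onepoint} is the lower bound. The papers \cite{CLTZ,WZLW,BNS} study the sampling error of covariance estimators built from one trajectory. We bound the systematic error of a segment, and do not analyze the sampling error due to finitely many segments.

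\emph{Sources of the techniques:}
Poisson equations are standard in stochastic approximation \cite{BMP,DDB}, and the Hessian metric is standard in self-concordant analysis \cite{Bach10}. Lemma \ref{lem:forget} uses the weighted contraction method of \cite{Ste,QBG}, applied to convex SGD in \cite{ZMM}. We prove the version we need in order to track constants. Lemmas \ref{lem:reg} and \ref{lem:energy} adapt the semigroup smoothing and energy estimates of parabolic equations. To our knowledge, the resulting bounds for the Poisson equation of SGD are new.

\section{Discussion}

Two limitations remain. We do not know whether the logarithm in the step size condition \eqref{eq:tuning} can be removed. Also, the uniform gradient bound in $(C_2)$ is best suited to Lipschitz losses. For least squares it makes $L$ depend on the leverage of the data, and an analysis specific to that case can give better constants.

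\appendix

\section{Exact analysis of a quadratic problem}

We prove Proposition \ref{prop:sharp}. Put $\lambda=L/16$. Let $h$ be uniform on $\{0,2\lambda\}$ and $\sigma_1,\sigma_2$ uniform on $\{\pm1\}$, all independent. Set
\[
f_\xi(x,z)=\tfrac h2x^2+\sqrt\lambda\,\sigma_1x+\tfrac\mu2z^2+\sqrt\mu\,\sigma_2z .
\]
Then $\htheta=0$ and $G=H=\operatorname{diag}(\lambda,\mu)$. On $\|\theta\|_H\le1$ we have $|g_\xi|^2\le9\lambda+4\mu\le L$. In the coordinates $(\sqrt\lambda x,\sqrt\mu z)$ the losses contain no parameters, so $K$ is an absolute constant.

Let $(a,\nu)=(\eta\lambda,2)$ for the first rescaled coordinate and $(a,\nu)=(\eta\mu,1)$ for the second. As $b\to\infty$, its autocovariance at lag $j$ tends to $(1-a)^ja/(2-\nu a)$. Summing, the corresponding diagonal entry of $tH^{1/2}\Cov(\btheta_t)H^{1/2}$ tends to
\[
\frac{2-a}{2-\nu a}-\frac{2(1-a)\big(1-(1-a)^t\big)}{ta(2-\nu a)} .
\]
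The first entry is at least $1+\eta L/32-1/(t\eta\mu)$, and the second is at most $1-1/(3t\eta\mu)$. Both have target value $1$. Adding the first deviation to three times the second shows that the larger one is at least $\eta L/128$. \qed

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Normalization.}
Use $\sqrt\mu(\theta-\htheta)$ as the variable. This replaces $(H,L,\eta)$ by $(H/\mu,L/\mu,\eta\mu)$ and preserves the assumptions and conclusions. So we take $\htheta=0$, $\mu=1$ and $L=\kappa\ge1$. With $\|v\|_*=|H^{-1/2}v|$, we have
\[
\|v\|_*\le|v|\le\|v\|_H\le\sqrt L\,|v|\le L\|v\|_* .
\]
Set
\[
\eps=\eta L,\qquad r=\eps^{1/4},\qquad \ell=\log(1/\eta)=\log\kappa+\log(1/\eps).
\]
Below, $C$ and $c$ are positive constants that depend only on $K$, and not on $c_0$ or $C_0$. By decreasing $c_0$, we can make $r$ and $r\ell$ smaller than any such constant, and we do so without further comment. We write $O_*(a)$ for a vector with $\|\cdot\|_*\le Ca$.

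By polarization, $(C_3)$ bounds the third and fourth derivatives of $f$ as multilinear forms in the norm $\|\cdot\|_H$. Hence there is $r_0=r_0(K)\le1/K$ such that $\frac12H\preceq\nabla^2f\preceq2H$ on $\cE=\{\|\theta\|_H\le r_0\}$. Let $\cR(\theta)=\nabla f(\theta)-H\theta$. For $\theta\in\cE$ and $\|v\|_H=1$,
\begin{equation}\label{eq:local}
\|\cR\|_*\le C\|\theta\|_H^2,\quad \|\partial_v\cR\|_*\le C\|\theta\|_H,\quad\|\partial_v^2\cR\|_*\le C,\quad \E|\partial_vg_\xi|^2\le L\,v^\top\nabla^2f\,v\le2L .
\end{equation}
For $x\in[\eta,1]$ we have $x(1-x)^j\le xe^{-jx/2}e^{-j\eta/2}\le\frac2{j+1}e^{-j\eta/2}$. Therefore
\begin{equation}\label{eq:kernel}
\sum_{j\ge0}(1+\eta/4)^j\,\|\eta H(I-\eta H)^j\|_2\le C\ell .
\end{equation}

Extend the independent sequence $\xi_k$ to all $k\in\mathbb Z$. The first lemma shows that SGD forgets its starting point.

\begin{lemma}\label{lem:forget}
Let $\Phi_n$ be the random map given by $n$ steps of \eqref{eq:sgd}. Then
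\[
\E|\Phi_n(\theta)-\Phi_n(0)|^2\le Ce^{|\theta|-c\eta n}.
\]
The recursion has a stationary solution $\theta_k^\circ$, a function of $(\xi_j)_{j<k}$, with $\E e^{|\theta_k^\circ|}\le C$.
\end{lemma}

\begin{proof}
Let $\theta'=\theta-\eta g_\xi(\theta)$. Co-coercivity gives $|g_\xi(\theta)-g_\xi(0)|^2\le L\theta^\top(g_\xi(\theta)-g_\xi(0))$. Since $\eps\le\frac12$, it follows that
\[
|\theta'|^2\le|\theta|^2-\eta\,\theta^\top\big(g_\xi(\theta)+g_\xi(0)\big)+2\eta\eps .
\]
Put $s=\min\{1,r_0/\|\theta\|_H\}$. Convexity gives $\theta^\top g_\xi(\theta)\ge\theta^\top g_\xi(s\theta)$. With $\omega(\theta)=(1+|\theta|^2)^{1/2}$, concavity of the square root yields
\[
\omega(\theta')-\omega(\theta)\le Y:=-\frac{\eta\,\theta^\top(g_\xi(s\theta)+g_\xi(0))}{2\omega(\theta)}+\eta\eps,\qquad |Y|\le2\eta\sqrt L\le\tfrac12 .
\]
We always have $\theta^\top\nabla f(s\theta)\ge0$. Outside $\cE$, we have $\theta^\top\nabla f(s\theta)\ge r_0\|\theta\|_H/2$ and $\omega(\theta)\le2\|\theta\|_H/r_0$. Using $e^Y\le1+Y+Y^2$, we get
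\[
\E e^Y\le1+5\eta\eps-\tfrac18\eta r_0^2\,\mathbf 1\{\theta\notin\cE\}.
\]
So $W=e^\omega$ satisfies $\E W(\theta')\le(1-c\eta)W(\theta)+C\eta$, and hence $\E W(\Phi_n(0))\le C$.

For $|v|=1$, put $Z=v^\top\nabla^2f_\xi(\theta)v\ge0$. Then $|\partial_v\theta'|^2\le1-\eta Z$, and $\E Z\ge\frac12$ on $\cE$. Since $e^Y\ge\frac12$, for every $\theta$ we have
\[
\E\big[W(\theta')|\partial_v\theta'|^2\big]\le W(\theta)\big(\E e^Y-\tfrac\eta2\E Z\big)\le(1-c\eta)W(\theta).
\]
Iterating gives $\E|\partial_v\Phi_n(\theta)|^2\le(1-c\eta)^nW(\theta)$. Integration along $[0,\theta]$ bounds $\E|\Phi_n(\theta)-\Phi_n(0)|^2$ by $(1-c\eta)^nW(\theta)|\theta|^2$. This quantity is also at most $|\theta|^2$, because every step is nonexpansive. The geometric mean of the two bounds proves the first claim.

It follows that the iterates at time $k$, started from $0$ at time $k-n$, converge in $L^2$ as $n\to\infty$. The limit is $\theta_k^\circ$, and Fatou's lemma gives its moment bound.
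\end{proof}

\paragraph{An auxiliary chain.}
Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Define
\[
\chi(\theta)=\chi_0(\|\theta\|_H^2/r^2),\qquad h_\xi=\chi\cdot(g_\xi-H\theta),\qquad \bar h=\E h_\xi=\chi\cR,
\]
\[
T_\xi(\theta)=(I-\eta H)\theta-\eta h_\xi(\theta),\qquad P\phi(\theta)=\E\phi(T_\xi(\theta)).
\]
On $\cG=\{\|\theta\|_H<r\}$, the map $T_\xi$ is the SGD step. By $(C_2)$, \eqref{eq:local} and the product rule, for all $\theta$ and all $\|v\|_H=1$,
\begin{equation}\label{eq:h}
\begin{aligned}
|h_\xi|&\le2\sqrt L,&\E|\partial_vh_\xi|^2&\le CL/r^2,&\E|\partial_v^2h_\xi|&\le C\sqrt L/r^2,\\
\|\bar h\|_*&\le C\min\{r,\|\theta\|_H\}^2,\quad&\|\partial_v\bar h\|_*&\le Cr,&\|\partial_v^2\bar h\|_*&\le C .
\end{aligned}
\end{equation}
Since $\eps/r^2=r^2$, expanding the square gives, for every $v$,
\begin{equation}\label{eq:contr}
\E|\partial_vT_\xi|^2\le|v|^2-\eta(2-Cr-Cr^2)\|v\|_H^2\le|v|^2-\eta\|v\|_H^2 .
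\end{equation}
In particular, $\E|T_\xi(\theta)-T_\xi(\theta')|^2\le(1-\eta)|\theta-\theta'|^2$. The ball of radius $2\sqrt L$ is invariant. Hence $x_{k+1}=T_{\xi_k}(x_k)$ has a stationary solution in this ball, with $x_k$ a function of $(\xi_j)_{j<k}$. Write $x=x_0$.

\begin{lemma}\label{lem:loc}
We have $\mathbb P(x\notin\cG)\le\eta^{100}$, $\E\|x\|_H^2\le C\eps$ and $\|\E x\|_H\le C\eps$.
\end{lemma}

\begin{proof}
Write $x=-\eta\sum_{j\ge0}(I-\eta H)^jh_{\xi_{-1-j}}(x_{-1-j})$. If $h_\xi$ is replaced by $\bar h$, the sum has $H$-norm at most $Cr^2\ell\le r/3$, by \eqref{eq:kernel} and \eqref{eq:h}. The rest is a sum of martingale differences, with $H$-norms at most $b_j=4\eta\sqrt L\,\|H^{1/2}(I-\eta H)^j\|_2$. By \eqref{eq:kernel}, $\sum_jb_j^2\le C\eps\ell$.

We use \cite[Theorem 3.5]{Pin}: a Hilbert space martingale that starts at $0$, and has increments of norm at most $b_j$, reaches norm $s$ with probability at most $2\exp(-s^2/(2\sum_j b_j^2))$. Applying this to finite truncations gives
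\[
\mathbb P(x\notin\cG)\le2\exp\Big(-\frac{r^2}{C\eps\ell}\Big)=2\exp\Big(-\frac{\ell}{C(r\ell)^2}\Big)\le\eta^{100}.
\]
Stationarity of $|x_k|^2$ gives
\[
2\E[x^\top(Hx+\bar h(x))]=\eta\E|Hx+h_{\xi_0}(x)|^2\le2\eps\E\|x\|_H^2+8\eps .
\]
Since $|x^\top\bar h(x)|\le Cr\|x\|_H^2$, the second claim follows. The third follows from $H\E x=-\E\bar h(x)$ and \eqref{eq:h}.
\end{proof}

The next lemma is the main estimate. It bounds first derivatives in the Hessian metric and second derivatives in the Euclidean metric, and each bound is used to prove the other.

\begin{lemma}\label{lem:reg}
Let $1\le\lambda\le1+\eta/4$ and $\phi_{n+1}=\lambda P\phi_n+\eta\rho$, where $\phi_0,\rho\in C^2$. Suppose that, everywhere and for all $v$,
\[
\|\nabla\phi_0\|_H\le1,\qquad\|\nabla^2\phi_0\|_2\le1,\qquad\|\nabla\rho\|_*\le r,\qquad|\partial_v^2\rho|\le\|v\|_H^2 .
\]
Then $\|\nabla\phi_n\|_H\le2$ and $\|\nabla^2\phi_n\|_2\le B$ everywhere and for all $n$, where $B\ge1$ depends only on $K$.
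\end{lemma}

\begin{proof}
Suppose that both bounds hold up to index $n$. Write
\[
\nabla\phi_n(T_\xi(\theta))=y+\delta_\xi,\qquad y=\nabla\phi_n((I-\eta H)\theta).
\]
Here $y$ does not depend on $\xi$, $\|y\|_H\le2$, and $|\delta_\xi|\le2B\eta\sqrt L$. By the chain rule,
\[
\partial_v^2P\phi_n=\E\big[(\partial_vT_\xi)^\top\nabla^2\phi_n(T_\xi)\,\partial_vT_\xi\big]-\eta\,y^\top\partial_v^2\bar h-\eta\,\E[\delta_\xi^\top\partial_v^2h_\xi].
\]
Apply \eqref{eq:h} and \eqref{eq:contr}, and note that $\lambda(|v|^2-\eta\|v\|_H^2)\le|v|^2-\frac34\eta\|v\|_H^2$. This gives
\[
|\partial_v^2\phi_{n+1}|\le B|v|^2+\eta\|v\|_H^2\big(-\tfrac34B+C_1+C_1Br^2\big),
\]
with $C_1\ge1$ independent of $B$. Choose $B=2C_1$. Since $C_1r^2\le\frac14$, the second bound holds at index $n+1$.

For the gradient, let $Dh_\xi$ be the Jacobian of $h_\xi$. Then
\[
\nabla\phi_{n+1}=\lambda(I-\eta H)P\nabla\phi_n+\eta s_n,\qquad s_n=\nabla\rho-\lambda\E[(Dh_\xi)^\top(y+\delta_\xi)].
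\]
Testing against $\|v\|_H=1$ and using \eqref{eq:h}, we get $\|s_n\|_*\le Cr+CB\eps/r\le Cr$. The same bound holds for $s_0,\dots,s_{n-1}$. The operator $P$ commutes with constant matrices and does not increase supremum norms. Unrolling the recursion and using \eqref{eq:kernel},
\[
\|\nabla\phi_{n+1}\|_H\le(\lambda(1-\eta))^{n+1}+Cr\sum_{j\le n}\lambda^j\|\eta H(I-\eta H)^j\|_2\le1+Cr\ell\le2 .\qedhere
\]
\end{proof}

From now on, fix $w$ with $\|w\|_H=1$. Define $[\phi]=\sup\|\nabla\phi\|_H+\operatorname{Lip}(\nabla\phi)$, where the Lipschitz constant is Euclidean.

\begin{lemma}\label{lem:poisson}
Let $m=w^\top H\E x$. There is a $C^1$ function $U(\theta)=w^\top\theta+V(\theta)$ with
\[
U-PU=\eta(w^\top H\theta-m),\qquad [P^jU]\le C(1+\eta/4)^{-j}\quad(j\ge0).
\]
\end{lemma}

\begin{proof}
Let $\rho=-w^\top\bar h$ and $V_n=\eta\sum_{j<n}P^j\rho$. By \eqref{eq:h}, Lemma \ref{lem:reg} applies to $\rho/C$ with $\lambda=1$ and $\phi_0=0$. Thus $U_n=w^\top\theta+V_n$ satisfies $[U_n]\le C$. Apply the lemma again with zero source, $\phi_0=U_n/C$ and $\lambda=1+\eta/4$. This gives $[P^jU_n]\le C(1+\eta/4)^{-j}$.

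By \eqref{eq:contr}, $\sup|\nabla P^j\rho|\le(1-\eta)^{j/2}\sup|\nabla\rho|$. So $V_n-V_n(0)$ converges locally uniformly to some $V$, the gradients converge uniformly, and the bounds pass to the limit. From $V_n-PV_n=\eta\rho-\eta P^n\rho$ we see that $V-PV-\eta\rho$ is constant. Also $(I-P)(w^\top\theta)=\eta w^\top H\theta-\eta\rho$. Adding these gives the equation, and stationarity identifies the constant.
\end{proof}

On average, the correction $z=\nabla V$ is much smaller than its uniform bound.

\begin{lemma}\label{lem:energy}
We have $\E\|z(x)\|_H^2\le C\eps$ and $\|\E z(x)\|_H\le C\eps$.
\end{lemma}

In this proof and in the variance computation after it, all integrands are bounded by $C\eta^{-10}$. The event $x\notin\cG$ therefore contributes $O(\eta^{90})$, by Lemma \ref{lem:loc}. Since $\eta\le\eps$, it suffices to estimate the integrands on $\cG$.

\begin{proof}
Differentiating the equation for $V$ gives
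\begin{equation}\label{eq:z}
z=(I-\eta H)Pz+\eta s,\qquad s=-\E\big[(Dh_\xi)^\top(w+z(T_\xi))\big].
\end{equation}
On $\cG$ we have $Dh_\xi=\nabla^2f_\xi-H$ and $|z(T_\xi(\theta))-z(\theta)|\le C\eta\sqrt L$. The last bound in \eqref{eq:local} then gives
\begin{equation}\label{eq:s}
s(\theta)=-(\nabla^2f(\theta)-H)(w+z(\theta))+O_*(\eps),\qquad\theta\in\cG .
\end{equation}
Hence $\E\|s(x)\|_*^2\le C\eps$, by Lemma \ref{lem:loc}.

Evaluate all functions at $x$, and put $\bar z=Pz$. Jensen's inequality and stationarity give $\E|\bar z|^2\le\E|z|^2=\E|\bar z+\eta(s-H\bar z)|^2$. Expanding,
\[
2\E\|\bar z\|_H^2\le2\E[\bar z^\top s]+\eta\E|s-H\bar z|^2\le(1+2\eps)\,\E\big(\|\bar z\|_H^2+\|s\|_*^2\big).
\]
Thus $\E\|\bar z\|_H^2\le C\eps$. The first claim follows, because $\|z\|_H\le\|\bar z\|_H+\eps\|s\|_*$.

By \eqref{eq:s} and the fourth derivative bound, on $\cG$ we have
\[
s(\theta)=-\nabla^3f(0)[\theta,w,\cdot]+O_*\big(\|\theta\|_H^2+\|z(\theta)\|_H^2+\eps\big).
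\]
The first term is linear in $\theta$, so Lemma \ref{lem:loc} gives $\|\E s(x)\|_*\le C\eps$. Taking expectations in \eqref{eq:z} gives $H\E z(x)=\E s(x)$, which proves the second claim.
\end{proof}

\paragraph{Variance of the auxiliary chain.}
Suppose $[\phi]\le1$. For $\theta\in\cG$, Taylor's formula and $|g_\xi|^2\le L$ give
\begin{equation}\label{eq:incr}
\eta^{-1}\big(\phi(T_\xi(\theta))-P\phi(\theta)\big)=-\nabla\phi(\theta)^\top\big(g_\xi(\theta)-\nabla f(\theta)\big)+O(\eps).
\end{equation}
Outside $\cG$, the left side is at most $4\sqrt L$ in absolute value. By $(C_4)$ and homogeneity, every $\phi$ with $[\phi]<\infty$ therefore satisfies
\begin{equation}\label{eq:incr2}
\|\phi(x_{k+1})-P\phi(x_k)\|_{L^2}\le C\eta[\phi].
\end{equation}
Define the martingale differences $\zeta_k=(U(x_{k+1})-PU(x_k))/\eta$. By Lemma \ref{lem:poisson},
\begin{equation}\label{eq:decomp}
\Xi_t:=\sum_{k=1}^t(w^\top Hx_k-m)=\sum_{k=1}^t\zeta_k+\frac{U(x_1)-U(x_{t+1})}{\eta}.
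\end{equation}
For $\theta\in\cG$, write $z=z(\theta)$. By \eqref{eq:incr}, $(C_4)$ and polarization,
\begin{align*}
\E[\zeta_k^2\mid x_k=\theta]&=\Gamma_{w+z}(\theta)-\big((w+z)^\top\nabla f(\theta)\big)^2+O(\eps)\\
&=w^\top Gw+\nabla\Gamma_w(0)^\top\theta+2w^\top Gz+O\big(\|\theta\|_H^2+\|z\|_H^2+\eps\big).
\end{align*}
The two linear terms have expectation $O(\eps)$, by Lemmas \ref{lem:loc} and \ref{lem:energy}. Hence
\begin{equation}\label{eq:zeta}
\E\zeta_k^2=w^\top Gw+O(\eps).
\end{equation}
Also, $(C_3)$ gives $\E(w^\top(g_\xi(\theta)-g_\xi(0)))^2\le K\|\theta\|_H^2$ on $\cG$. With \eqref{eq:incr} and the same lemmas, this yields
\begin{equation}\label{eq:zeta2}
\E\big(\zeta_k+w^\top g_{\xi_k}(0)\big)^2\le C\eps .
\end{equation}

For the boundary terms, use the expansion into martingale differences
\[
U(x_{t+1})-\E U(x)=\sum_{j\ge0}\big(P^jU(x_{t+1-j})-P^{j+1}U(x_{t-j})\big).
\]
It is valid because $x$ is bounded and $[P^jU]\to0$. By \eqref{eq:incr2}, term $j$ has $L^2$ norm at most $C\eta(1+\eta/4)^{-j}$. It is orthogonal to $\zeta_k$ unless $k=t-j$. Therefore
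\[
\Var U(x)\le C\eta,\qquad\Big|\E\Big[U(x_{t+1})\sum_{k=1}^t\zeta_k\Big]\Big|\le C,\qquad\E\Big[U(x_1)\sum_{k=1}^t\zeta_k\Big]=0 .
\]
Substituting these bounds, \eqref{eq:zeta} and \eqref{eq:zeta2} into \eqref{eq:decomp}, we obtain
\begin{equation}\label{eq:aux}
\Big|\frac{\E\Xi_t^2}t-w^\top Gw\Big|+\frac1t\E\Big(\Xi_t+\sum_{k=1}^tw^\top g_{\xi_k}(0)\Big)^2\le C\Big(\eps+\frac1{t\eta}\Big).
\end{equation}

\paragraph{Return to SGD.}
Let $N=\lceil\eta^{-2}\rceil$. With probability at least $1-2\eta^{98}$, the points $x_{k-N},\dots,x_{k-1}$ all lie in $\cG$. On this event, $x_k$ and $\theta_k^\circ$ are the images of $x_{k-N}$ and $\theta_{k-N}^\circ$ under the same $N$ SGD steps. By Lemma \ref{lem:forget}, the event contributes at most $Ce^{-c/\eta}$ to $\E|\theta_k^\circ-x_k|^2$. By Cauchy--Schwarz, its complement contributes at most $CL\eta^{49}$. Since $|Hw|^2\le L\le1/\eta$, the stationary sequence $J_k=w^\top H(\theta_k^\circ-x_k)$ satisfies $\|J_k\|_{L^2}\le C\eta^{23}$.

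Now restart both chains from $0$ at time $0$. By Lemma \ref{lem:forget} and \eqref{eq:contr}, this changes $J_n$ by at most $C\eta^{-1}e^{-c\eta n}$ in $L^2$, and the new variable is independent of $J_0$. Thus $|\Cov(J_0,J_n)|\le C\eta^{22}e^{-c\eta n}$. Consequently $\Var(\sum_{k=1}^tJ_k)\le Ct\eta^{21}$ for every $t$.

If $C_0$ is large enough, Lemma \ref{lem:forget} and \eqref{eq:tuning} also give $\sum_{k\ge1}\|w^\top H(\theta_k-\theta_k^\circ)\|_{L^2}\le\eta^{10}$. Altogether,
\[
\big\|\sqrt t\,w^\top H(\btheta_t-\E\btheta_t)-\Xi_t/\sqrt t\big\|_{L^2}\le C\eta^{10},\qquad|w^\top H\E\btheta_t-m|\le C\eta^{10}.
\]
Since $\E\Xi_t^2/t\le C(1+1/(t\eta))$, the bound \eqref{eq:aux} remains true with $t\,w^\top H(\btheta_t-\E\btheta_t)$ in place of $\Xi_t$. Taking $a=Hw$ proves \eqref{eq:lin}. Taking the supremum over $w$ proves \eqref{eq:cov}, because $H\Sigma H=G$. Finally, \eqref{eq:bias} follows from $|m|\le\|\E x\|_H\le C\eps$. \qed

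\subsection{Proof of Theorem \ref{thm:onepoint}}

\paragraph{Upper bound.}
Take $\htheta=0$. Constants now depend only on $\alpha$ and $A$. From $(F)$, $(G)$ and
\[
|\theta-\eta g|^4\le|\theta|^4-4\eta|\theta|^2\theta^\top g+8\eta^2|\theta|^2|g|^2+3\eta^4|g|^4,
\]
we get $\E|\theta_{k+1}|^4\le(1-2\alpha\eta)\E|\theta_k|^4+C\eta^3$ for small $\eta$. Hence $\E|\theta_k|^4\le C\eta^2$ for all $k$.

Let $e_k=g_s(\theta_k)-\nabla f(\theta_k)$ and $\cR=\nabla f-H\theta$. Then $\|\E e_ke_k^\top-G\|_2\le C\sqrt\eta$. Summing the recursion gives
\[
tH\btheta_t=-(M_t+N+Q),\qquad M_k=\sum_{j=1}^ke_j,\quad N=\sum_{k=1}^t\cR(\theta_k),\quad Q=\frac{\theta_{t+1}-\theta_1}\eta .
\]
The $L^2$ norms of $M_k$, $N$ and $Q$ are at most $C\sqrt k$, $Ct\eta$ and $C/\sqrt\eta$. The matrices $Y_k=\E[\theta_{k+1}M_k^\top]$ satisfy $Y_0=0$ and
\[
Y_k=(I-\eta H)Y_{k-1}-\eta\E[\cR(\theta_k)M_{k-1}^\top]-\eta\E[e_ke_k^\top].
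\]
Thus $\|Y_t\|_2\le C(1+\eta\sqrt t)$. Since $\E[\theta_1M_t^\top]=0$,
\begin{equation}\label{eq:QM}
\|\E[QM_t^\top]\|_2\le C(1/\eta+\sqrt t).
\end{equation}
Bounding the other cross terms by Cauchy--Schwarz gives
\[
\|t\E[\btheta_t\btheta_t^\top]-\Sigma\|_2\le C\Big(\sqrt\eta+\frac1{\sqrt t}+\frac1{t\eta}+\eta\sqrt t+t\eta^2\Big).
\]
When $t\eta\ge1$, each of the first two terms is at most $\eta\sqrt t$. Centering changes the matrix by $t|\E\btheta_t|^2\le C(t\eta^2+1/(t\eta))$ in norm.

\paragraph{Lower bound for short segments.}
Let $C_2\ge1$ be a large absolute constant, fixed below. If $t^{3/2}\eta^2\le C_2$, the claimed rate is $O(1/(t\eta))$. Take $f=|\theta|^2/2$, $\theta_1=0$, and gradient noise uniform on $\{(\pm1,0)\}$. Then $\E\btheta_t=0$ and $\Sigma_{11}=1$, while
\[
t\Cov(\btheta_t)_{11}=\frac1t\sum_{j=0}^{t-1}\big(1-(1-\eta)^j\big)^2\le1-\frac{1-(1-\eta)^t}{t\eta}\le1-\frac1{2t\eta}.
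\]

\paragraph{Lower bound for long segments.}
Suppose that $t^{3/2}\eta^2>C_2$, so that $t\eta\ge C_2^{2/3}$. We construct a chain whose drift remembers the sign of its early noise. Write $\theta=(x,z)$ and set
\[
f(x,z)=\frac{x^2+z^2}2+\int_0^x\psi(u)\,du,\qquad\psi(x)=\frac1{12}\min\{x^2,\eta\}\cos\frac{\pi x}\eta .
\]
The function $\psi$ is $\frac12$-Lipschitz and $|\psi(x)|\le x^2$. So $f$ is convex and satisfies $(F)$ with $H=I$.

On any coset of $2\mathbb Z$ there is a law with mean $0$, variance $1$ and support in $[-4,4]$. Indeed, the mean zero law on the two points nearest to $0$, one on each side, has variance at most $1$. Adding an independent symmetric variable in $\{0,\pm2\}$ raises the variance to $1$.

Let $m=\lceil(1-\delta)t\rceil$, where $\delta\le\frac12$ is fixed below. Put $x_1=0$ and $x_{k+1}=x_k-\eta(x_k+\psi(x_k)+e_k)$. From now on $e_k,M_k,N,Q$ refer to this coordinate. Given the past, draw $e_k$ from a law as above, with the coset chosen so that
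\[
x_{k+1}/\eta\in\begin{cases}\frac12+2\mathbb Z,&k\le m,\\ 2\mathbb Z,&k>m,\ M_m\ge0,\\ 1+2\mathbb Z,&k>m,\ M_m<0.\end{cases}
\]

The second coordinate turns this rule into a function of the current point. Put $z_1=\sqrt\eta$ and use the noise vector $(e_k,a_kz_ke_k)$, so that $z_{k+1}=z_k(1-\eta-\eta a_ke_k)$. There are finitely many histories. We can therefore choose $a_1,\dots,a_t\in(0,1]$ successively, so small that distinct histories of equal length give distinct values of $z_k$, and that $z_k/(\sqrt\eta(1-\eta)^{k-1})\in(1-\eta/4,1+\eta/4)$. The last condition separates different values of $k$. Hence $z_k$ determines $k$ and the history.

At all points that cannot be visited by time $t$, including the origin, let the noise be uniform on $\{(\pm1,0)\}$. Then $G=\operatorname{diag}(1,0)$, and the noise covariance differs from $G$ by $O(|z|+z^2)$. So $(G)$ holds with an absolute constant, and the estimates from the upper bound apply.

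By construction, $|N|\le\delta t\eta$ and
\[
NM_m=\frac{|M_m|}{12}\sum_{k=m+2}^t\min\{x_k^2,\eta\}.
\]
Given the past, the mean of $x_{k+1}^2$ is at least $(1-3\eta)x_k^2+\eta^2$. Hence $\E[x_k^2\mid e_1,\dots,e_m]\ge\eta/4$ for $k\ge m+1+1/\eta$. The increments $e_k$ are bounded, so $\E M_m^4\le Cm^2$. Together with $\E M_m^2=m$, this gives $\E|M_m|\ge c\sqrt m$. H\"older's inequality gives $\E[|M_m||x_k|^3]\le C\sqrt m\,\eta^{3/2}$. For every $\Lambda\ge1$,
\[
\min\{x^2,\eta\}\ge\Lambda^{-2}\Big(x^2-\frac{|x|^3}{\Lambda\sqrt\eta}\Big).
\]
A large absolute $\Lambda$ thus gives $\E[|M_m|\min\{x_k^2,\eta\}]\ge c\eta\sqrt t$ for these $k$, with $c$ independent of $\delta$. There are at least $\delta t/2$ such indices if $C_2$ is large in terms of $\delta$. Also $|\E[N(M_t-M_m)]|\le\delta t\eta\sqrt{\delta t}$. Therefore
\[
\E[NM_t]\ge(c\delta-\delta^{3/2})\,\eta t^{3/2}.
\]
Fix $\delta$ so that the coefficient is positive. Then take $C_2$ large enough to absorb \eqref{eq:QM}. With $\bar x_t$ the first coordinate of $\btheta_t$, we get
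\[
-\E[t\bar x_tM_t]=t+\E[NM_t]+\E[QM_t]\ge t(1+c\eta\sqrt t).
\]
Since $\E M_t=0$ and $\E M_t^2=t$, Cauchy--Schwarz gives $t\E\bar x_t^2\ge t\Var\bar x_t\ge(1+c\eta\sqrt t)^2$. Here $\Sigma_{11}=1$ and $1/(t\eta)\le\eta\sqrt t$, so the lower bound follows. \qed

\subsection{Proof of Corollary \ref{cor:logistic}}

Write $f_i(\theta)=\varphi(a_i^\top\theta)$, with $a_i=y_iX_i$ and $\varphi(s)=\log(1+e^{-s})$. We have $|\varphi'|\le1$, and the next three derivatives are at most $\frac14$ in absolute value. This gives $(C_1)$ and $|g_\xi|\le\sqrt L$. It also gives $K\ge1$, because $v^\top Hv\le\frac1n\sum_i(a_i^\top v)^2$.

Let $i$ be a uniform index and $\|v\|_H=1$. Then $\E|a_i^\top v|^j\le K^{j/4}$ for $j\le4$. The remaining parts of $(C_2)$ and $(C_3)$ follow from H\"older's inequality and from Jensen's inequality over the batch.

For $(C_4)$, let $i,j$ be the indices at two independently chosen positions of the batch. Each is uniform, and
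\[
\Gamma_u(\theta)=\E\big[\varphi'(a_i^\top\theta)\,\varphi'(a_j^\top\theta)\,(a_i^\top u)(a_j^\top u)\big].
\]
Differentiating at most twice along $v$ gives products of at most four linear forms. Their coefficients have absolute values summing to at most $1$. By H\"older's inequality, each product has expected absolute value at most $K$. \qed

\end{document}
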